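# The effective sample size for covariance estimation from stationary Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Autocorrelation is said to reduce the effective sample size for covariance estimation, and the usual remedy is stronger shrinkage. We determine this effective sample size up to universal constants and show that shrinkage can be far from attaining it. The answer is an explicit function $n_{\rm eff}(k)$ that increases from the classical value at $k=1$ to the series length $n$ at $k=n$.

Consider a zero-mean stationary series in dimension $p\le n$ whose covariance has bounded norm, and which is Gaussian or linear in independent sub-Gaussian variables. (1) Discarding $p$ Fourier coefficients gives mean squared error $O(p^2/n_{\rm eff}(p))$, at about the cost of the sample covariance. (2) A direction-wise version obeys a Gaussian-width bound on every set of directions. It yields operator norm error $O(\sqrt{p/n_{\rm eff}(p)})$, though not by a fast algorithm. Neither result needs mixing, decay or knowledge of the autocorrelation. (3) For every autocorrelation, both rates are minimax over the Gaussian series whose spectrum lies within a factor two of the given one, smoothed at resolution $1/n$.

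Under long memory with exponent $\alpha\in(0,1)$, operator norm consistency thus needs only $n\gg p$. There are Gaussian examples in which every estimator that keeps the sample eigenvectors needs $n\gg p^{1/\alpha}$.

## 1 Introduction and Motivation

Many methods in signal processing and machine learning start from an estimate of a covariance matrix $\mathbf C$. For $n$ i.i.d. Gaussian observations in dimension $p\le n$, the sample covariance $\mathbf S$ has relative operator norm error of order $\sqrt{p/n}$. Here $p$ can be replaced by the effective rank [KL17], or by the squared Gaussian width of the directions of interest [MPT07]. When $p/n$ is not small, $\mathbf S$ is improved by linear shrinkage [LW04],
$$\mathbf C^{sh}=(1-\lambda)\mathbf S+\lambda\,p^{-1}\mathrm{tr}(\mathbf S)\,\mathbf I,$$
or by a nonlinear correction of its eigenvalues [LW12].

For time series, Sancetta [San08] adapted the choice of $\lambda$, and Bartz and Müller [BM14] removed a finite-sample bias from his estimator. Burda and Jarosz [BJ22] extended nonlinear shrinkage to separable autocorrelation. Bartz and Müller explain the need for these corrections by a principle: dependence leaves the dimension as it is and replaces $n$ by a smaller *effective sample size* [BH46, TZ84]. This raises the questions studied here. How many independent observations is an autocorrelated series worth in high dimensions, and which estimator extracts them?

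Existing finite-sample theory does not answer them. Most bounds assume a bounded spectral density or weak dependence [BaM15, HL20, NAI22], as do recent results on robust estimators [XGLK26]. Shu and Nan [SN19] allow long memory and non-stationarity. Their estimators are built on $\mathbf S$ and are shown to be optimal when the i.i.d. rate survives.

In this paper we (i) define an effective sample size that depends on the complexity of the problem, (ii) attain it for every stationary Gaussian series by trimming in the frequency domain, (iii) prove a matching local minimax lower bound for every autocorrelation, and (iv) show that shrinking $\mathbf S$ can lose a power of $n$.

Trimming is borrowed from robust statistics for i.i.d. heavy-tailed data. The closest work is that of Oliveira and Rico [OR24], who trim squared projections direction by direction; see also [LM21]. Peaks of the periodogram have been clipped before, to protect spectrum estimates against periodic components [Chi90, vS94]. Our contribution is to show that, in the frequency domain, trimming is the optimal treatment of dependence itself.

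## 2 Trimming for autocorrelated data

We observe $x_1,\dots,x_n\in\mathbb R^p$ from a stationary series with mean zero and covariance $\mathbf C$, and $\mathbf S=n^{-1}\sum_tx_tx_t^\top$. By restricting to its range, we may take $\mathbf C$ to be invertible.

For $a\ne0$, let $\mathbf R_a$ be the $n\times n$ autocorrelation matrix of $(a^\top x_t)_t$. Let $\mu=\mu(a)$ be the vector of eigenvalues of $\mathbf R_a/n$, which sum to one. For Gaussian data, $a^\top\mathbf Sa/a^\top\mathbf Ca$ has the law of $\sum_j\mu_jg_j^2$ with independent standard normal $g_j$. Its deviations at probability $e^{-k}$ are governed by
$$\sqrt k\,\|\mu\|_2+k\,\mu_{\max}.\tag{1}$$
The classical effective sample size $1/\|\mu\|_2^2$ describes only the first term. Control of all directions requires $k\approx p$, and then the second term can dominate.

**Effective sample size** Call $w\in[0,1]^n$ *admissible* if $\sum_lw_l^2\le k$. For an integer $k\ge1$ define
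$$\|v\|_{(k)}:=\max_{w\text{ admissible}}\sum_lw_l|v_l|,\qquad \varepsilon_k:=\sup_{a\neq0}\|\mu(a)\|_{(k)},\qquad n_{\rm eff}(k):=\frac k{\varepsilon_k^2}.\tag{2}$$
The norm $\|\cdot\|_{(k)}$ is the $K$-functional between $\ell_1$ and $\ell_2$, known from the tails of Rademacher sums [MS90].

We have $\|\mu\|_{(k)}\le\min(1,\sqrt k\|\mu\|_2)$, with equality at $k=1$. So $n_{\rm eff}(1)$ is the classical value in the worst direction. Rescaling $w$ shows that $n_{\rm eff}(k)$ is nondecreasing. Constant weights show that $k\le n_{\rm eff}(k)\le n$ for $k\le n$, and white noise attains the upper bound.

**Frequency-trimmed (FT) estimators** Let $U_{lt}=\sqrt{2/(n+1)}\,\sin\frac{\pi lt}{n+1}$ be the orthogonal sine transform. We use its first row as a taper and set
$$y_l:=\sum_{t=1}^nU_{1t}U_{lt}\,x_t,\qquad l=1,\dots,n.$$
Then $\mathbb E\sum_ly_ly_l^\top=\mathbf C$. The *trimmed variance* in direction $a$ is
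$$\hat v_k(a):=\min_{|I|\le k}\ \sum_{l\notin I}(a^\top y_l)^2.\tag{3}$$

A faster variant discards the same frequencies in all directions. Put $\kappa(u)=(1+|u|)^{-2}$ and $e_l=\sum_m\kappa(l-m)\|y_m\|_2^2$. Let $\hat J$ index the $k$ largest $e_l$, and define
$$\hat{\mathbf C}^{\rm FT}_k:=\sum_{l\notin\hat J}y_ly_l^\top.\tag{4}$$
This costs $O(np^2+np\log n)$ operations. Neither estimator has a lag parameter. The choice of $k$ depends on the dimension and the confidence level, and not on the autocorrelation.

### 2.1 Theoretical results

**Assumption 1** (**A1**, stationarity)**.** *The series $(x_t)_{t\in\mathbb Z}$ has mean zero, and $\mathbb E[x_{t+s}x_t^\top]$ does not depend on $t$.*

**Assumption 2** (**A2**, light tails)**.** *The entries of $x_1,\dots,x_n$ are $L^2$-convergent linear combinations of independent variables $\xi_i$ with mean zero, unit variance and $\mathbb P(|\xi_i|>u)\le2e^{-u^2/K^2}$.*

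**Remarks on the assumptions** Every zero-mean stationary Gaussian series satisfies **A1** and **A2**. So does every linear process with independent, uniformly sub-Gaussian innovations. The spectral measure may be unbounded, singular or atomic, and it may differ between directions.

Below, $\lesssim$ hides constants that depend only on $K$, and $\|\cdot\|$ is the operator norm. The effective rank is $r=\mathrm{tr}\,\mathbf C/\|\mathbf C\|\le p$. For a bounded set $\mathcal A\subset\mathbb R^p$ and $g\sim N(0,\mathbf I)$, put
$$\mathrm{rad}(\mathcal A)=\sup_{a\in\mathcal A}\sqrt{a^\top\mathbf Ca},\qquad \mathrm{wid}(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}|a^\top\mathbf C^{1/2}g|.$$

**Theorem 1** (uniform accuracy)**.** *Let **A1** and **A2** hold. For every $k\ge1$ and every bounded $\mathcal A$,*
$$\Big\|\sup_{a\in\mathcal A}\big|\hat v_k(a)-a^\top\mathbf Ca\big|\Big\|_{L^k}\lesssim\sqrt{\frac k{n_{\rm eff}(k)}}\ \Big(\mathrm{rad}(\mathcal A)^2+\frac{\mathrm{wid}(\mathcal A)^2}k\Big).$$
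*In particular, the supremum obeys such a bound with probability at least $1-e^{-k}$.*

**Corollary 1.** *Let **A1** and **A2** hold. Each of the following has probability at least $1-e^{-k}$.*

*(i) If $k\ge p$, then $|\hat v_k(a)-a^\top\mathbf Ca|\lesssim\varepsilon_k\,a^\top\mathbf Ca$ for all $a$ simultaneously.*

*(ii) If $k\ge r$ and $\hat{\mathbf C}\succeq0$ minimizes $\sup_{\|a\|_2=1}|a^\top\hat{\mathbf C}a-\hat v_k(a)|$, then $\|\hat{\mathbf C}-\mathbf C\|\lesssim\|\mathbf C\|\sqrt{k/n_{\rm eff}(k)}$.*

**Theorem 2** (the fast estimator)**.** *Let **A1** and **A2** hold, and let $r\le k\le n$. Then*
$$\mathbb E\|\hat{\mathbf C}^{\rm FT}_k-\mathbf C\|_F^2\lesssim\frac k{n_{\rm eff}(k)}\,\|\mathbf C\|\,\mathrm{tr}\,\mathbf C.$$
*Moreover, $\|\hat{\mathbf C}^{\rm FT}_k-\mathbf C\|\lesssim\varepsilon_k\|\mathbf C\|\log^2(3np)$ with probability at least $0.9$.*

For the next two theorems, fix any scalar autocorrelation function, with spectral probability measure $\nu$. The quantities $\mu$, $\varepsilon_k$ and $n_{\rm eff}$ now refer to it. Let $P$ be the probability density on the circle $(-\pi,\pi]$ proportional to $(1+n|\omega|)^{-2}$, and put $f=\nu*P$. Let $\mathcal P(\nu)$ be the class of zero-mean stationary Gaussian series in $\mathbb R^p$ whose spectral density lies between $f(\omega)\mathbf I$ and $2f(\omega)\mathbf I$.

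**Theorem 3** (optimality for every autocorrelation)**.** *Every series in $\mathcal P(\nu)$ has $\mathbf I\preceq\mathbf C\preceq2\mathbf I$, and effective sample size at least $n_{\rm eff}(k)/4$ for all $k$. For every estimator, each of the following holds for some series in $\mathcal P(\nu)$, with a universal $c>0$.*

*(i) With probability at least $1/7$,*
$$\|\hat{\mathbf C}-\mathbf C\|_F^2\ge c\,\frac{p^2}{n_{\rm eff}(p)},\qquad\text{and hence}\qquad\|\hat{\mathbf C}-\mathbf C\|^2\ge c\,\frac p{n_{\rm eff}(p)}.$$

*(ii) Let $\mathcal A$ contain $m\ge2$ unit vectors whose pairwise inner products lie in $[-\frac12,\frac12]$, and let $k=\lceil\log m\rceil$. Then $\sup_{a\in\mathcal A}|\hat v(a)-a^\top\mathbf Ca|\ge c\,\varepsilon_k$ with probability at least $1/7$.*

*(iii) For a given unit vector $a$ and $k\ge2$, $|\hat v(a)-a^\top\mathbf Ca|\ge c\,\varepsilon_k$ with probability at least $e^{-k}$.*

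**Theorem 4** (limits of shrinkage)**.** *Let $p$ be even. Let the channels be independent Gaussian series with the autocorrelation of $\nu$, half with variance $1$ and half with variance $2$.*

*(i) With probability at least $0.9$, every matrix $\hat{\mathbf C}$ that commutes with $\mathbf S$ has $\|\hat{\mathbf C}-\mathbf C\|\gtrsim\min(1,p\,\mu_{\max})$.*

*(ii) For every deterministic $\lambda$, $\ \mathbb E\|\mathbf C^{sh}-\mathbf C\|_F^2\gtrsim\min(p,\ p^2/n_{\rm eff}(1))$.*

*Proofs.* See the supplemental material. □

**Remarks on Theorems 1–4** (i) For $p\le n$, the minimax mean squared error over $\mathcal P(\nu)$ has order $p^2/n_{\rm eff}(p)$, and the minimax operator norm error has order $\sqrt{p/n_{\rm eff}(p)}$. These are the i.i.d. rates at sample size $n_{\rm eff}(p)$. The choice $k=p$ attains them for all $\nu$ at once, so knowing the spectrum up to a factor two brings no gain in rate.

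(ii) Compared with eq. (1), trimming removes the second term and can also reduce the first.

(iii) Theorem 4(i) covers linear and nonlinear shrinkage of the eigenvalues. It also covers the oracle that knows the population variance in each sample eigendirection.

(iv) Theorem 3 concerns a neighbourhood of spectra. Exact structural knowledge can give better rates. For example, a known nonsingular autocorrelation matrix common to all directions allows prewhitening.

## 3 Examples

The table evaluates the bounds, up to constants, for $p\le n$ and a common autocorrelation in all directions. *Long memory* means a spectral density of order $|\omega|^{\alpha-1}$ with $0<\alpha<1$, and there the constants depend on the density. *Oscillation* means white noise plus a sinusoid with Gaussian coefficients that carries a share $\beta$ of the variance.

| Model | $n_{\rm eff}(p)$ | Optimal operator norm error | Lower bound for shrinkage (Theorem 4) |
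|---|---|---|---|
| AR(1), $0\le\psi<1$ | $p+n(1-\psi)$ | $\sqrt{p/(p+n(1-\psi))}$ | $p/(p+n(1-\psi))$ |
| Long memory, $\alpha>\frac12$ | $n$ | $\sqrt{p/n}$ | $\min(1,p/n^\alpha)$ |
| Long memory, $\alpha=\frac12$ | $n/\log(en/p)$ | $\sqrt{(p/n)\log(en/p)}$ | $\min(1,p/\sqrt n)$ |
| Long memory, $\alpha<\frac12$ | $n^{2\alpha}p^{1-2\alpha}$ | $(p/n)^\alpha$ | $\min(1,p/n^\alpha)$ |
| Oscillation | $\min(n,p/\beta^2)$ | $\beta+\sqrt{p/n}$ | $\min(1,p\beta)$ |

For the AR(1) model simulated in [BM14], the classical effective sample size has the right order whenever it exceeds $p$. The picture changes when the spectrum has several scales. Under long memory, the whole range $n^\alpha\le p\ll n$ permits consistent estimation in operator norm, while shrinkage fails on the example of Theorem 4. An oscillation with a share of only $1/p$ of the variance has the same effect.

More generally, suppose the normalized spectral densities of the projections $a^\top x_t$ are uniformly integrable, over all directions and along a sequence of models. Then $p/n\to0$ implies $\varepsilon_p\to0$, however long the memory.

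## 4 Application: Common Spatial Patterns

In the brain-computer interface application of [BM14], a spatial filter is chosen to maximize the ratio $a^\top\mathbf C_1a/a^\top\mathbf C_2a$ of two class variances. Bartz and Müller observed that the mean squared error is a poor guide to the quality of this filter. The ratio is controlled by relative error in all directions, which Corollary 1(i) provides.

Suppose each class is observed as one series satisfying **A1** and **A2**, with invertible covariance. Let $\hat a$ maximize the ratio of the two trimmed variances with $k=p$. Let $\delta$ be the larger of the two relative error bounds in Corollary 1(i), and suppose $\delta<1$. Applying the corollary at $\hat a$ and at the population maximizer gives
$$\frac{\hat a^\top\mathbf C_1\hat a}{\hat a^\top\mathbf C_2\hat a}\ \ge\ \Big(\frac{1-\delta}{1+\delta}\Big)^2\max_{a\neq0}\frac{a^\top\mathbf C_1a}{a^\top\mathbf C_2a}$$
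with probability at least $1-2e^{-p}$. The bound does not depend on the condition numbers, so high-variance directions need no special treatment. This is a statistical guarantee for the exact maximizer, and we report no experiments.

## 5 Discussion

The effective sample size principle holds in a precise form for all stationary Gaussian series, after two corrections. First, the right quantity grows with the complexity of the problem. Second, attaining it may require changing the eigenvectors of $\mathbf S$, because a few frequencies can determine its leading eigenvectors while carrying little of the variance.

Two questions remain open. The fast estimator is optimal in mean squared error, but our operator norm bound for it has a logarithmic factor, and we do not know a polynomial-time estimator without that factor. The analysis also relies on **A2**, and does not cover heavy-tailed innovations or general nonlinear dependence.

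## References

- [BaM15] S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.
- [BH46] G. Bayley, J. Hammersley. The "effective" number of independent observations in an autocorrelated time series. *J. R. Stat. Soc. Suppl.*, 1946.
- [BJ22] Z. Burda, A. Jarosz. Cleaning large-dimensional covariance matrices for correlated samples. *Phys. Rev. E*, 2022.
- [BM14] D. Bartz, K.-R. Müller. Covariance shrinkage for autocorrelated data. *NIPS*, 2014.
- [Chi90] S.-T. Chiu. Peak-insensitive parametric spectrum estimation. *Stoch. Process. Appl.*, 1990.
- [HL20] F. Han, Y. Li. Moment bounds for large autocovariance matrices under dependence. *J. Theoret. Probab.*, 2020.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- [KMR14] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
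- [LM21] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LW04] O. Ledoit, M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.*, 2004.
- [LW12] O. Ledoit, M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.*, 2012.
- [Mas07] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- [MPT07] S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.*, 2007.
- [MS90] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.
- [MT00] G. Mastroianni, V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, 2000.
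- [NAI22] S. Nakakita, P. Alquier, M. Imaizumi. Dimension-free bounds for sum of dependent matrices and operators with heavy-tailed distribution. arXiv:2210.09756.
- [OR24] R. Oliveira, Z. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 2024.
- [San08] A. Sancetta. Sample covariance shrinkage for high dimensional dependent data. *J. Multivariate Anal.*, 2008.
- [SN19] H. Shu, B. Nan. Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.*, 2019.
- [Sza82] S. Szarek. Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, 1982.
- [Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
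- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [TZ84] H. Thiébaux, F. Zwiers. The interpretation and estimation of effective sample size. *J. Clim. Appl. Meteorol.*, 1984.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [vS94] R. von Sachs. Peak-insensitive non-parametric spectrum estimation. *J. Time Ser. Anal.*, 1994.
- [XGLK26] H. Xu, S. Guerrier, R. Li, Y. Ke. On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

---

# Supplemental Material

Throughout, $\varepsilon=\varepsilon_k$, and $c$ denotes a constant that may change from line to line.

## S1 Preliminaries

Let $v\ge0$ and let $J$ index its $k$ largest entries. Then
$$\sum_{l\in J}v_l\le\|v\|_{(k)},\qquad\max_{l\notin J}v_l\le\frac{\|v\|_{(k)}}k,\qquad\sum_{l\notin J}v_l^2\le\frac{\|v\|_{(k)}^2}k.\tag{5}$$
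The first bound uses $w=1_J$, and the second follows from it. Suppose the third fails, and let $V^2=\sum_{l\notin J}v_l^2$. By the second bound, $w=\sqrt k\,v1_{J^c}/V$ is admissible. This gives $\sqrt kV\le\|v\|_{(k)}$, a contradiction.

The coefficients $y_l$ are dependent. The next lemma dominates their covariance by that of independent vectors, with no regularity of the spectrum. Put
$$\Sigma_{lm}=\mathbb E[y_ly_m^\top],\qquad F_l=\sum_m\kappa(l-m)\Sigma_{mm}\succeq\Sigma_{ll}.$$

**Lemma 1.** *Under **A1**, for all $a,a_1,\dots,a_n\in\mathbb R^p$:*

*(a) $\mathrm{Var}\big(\sum_la_l^\top y_l\big)\lesssim\sum_la_l^\top F_la_l$;*

*(b) $\sum_m|\mathrm{tr}\,\Sigma_{lm}|\lesssim\mathrm{tr}\,F_l$ for every $l$;*

*(c) $\|(a^\top F_la)_l\|_{(k)}\lesssim\varepsilon\,a^\top\mathbf Ca$.*

*Proof.* Let $F(d\omega)\succeq0$ be the matrix spectral measure, and put $W_l(\omega)=\sum_tU_{1t}U_{lt}e^{it\omega}$. Then $\Sigma_{lm}=\int W_l\overline{W_m}\,dF$. Orthogonality of $U$ gives $\sum_l|W_l|^2=1$.

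With $N=n+1$ and $H(\phi)=\sum_{t=1}^n\sin(\pi t/N)e^{it\phi}$, we have
$$W_l(\omega)=\frac{H(\omega+\pi l/N)-H(\omega-\pi l/N)}{iN}.$$
Extend the sequence $\sin(\pi t/N)$ by zero outside $1,\dots,n$. Its second differences have absolute sum $O(1/N)$. Summing by parts twice gives $|H(\phi)|\lesssim\min(N,1/(N\phi^2))$ for $|\phi|\le\pi$.

For $|\omega|\le\pi$, both $\omega\pm\pi l/N$ are at distance at least $\big||\omega|-\pi l/N\big|$ from $2\pi\mathbb Z$. Hence, with $\bar\omega=N|\omega|/\pi$,
$$|W_l|\lesssim\kappa(l-\bar\omega),\qquad\sum_l|W_l|\lesssim1.$$
Cauchy–Schwarz then gives $\sum_m|W_m|^3\gtrsim1$. Since $\kappa(l-m)\ge\kappa(l-\bar\omega)\kappa(m-\bar\omega)$,
$$\sum_m\kappa(l-m)|W_m|^2\gtrsim|W_l|\sum_m|W_m|^3\gtrsim|W_l|.$$
Therefore $\int|W_l|\,dF\preceq cF_l$.

By Cauchy–Schwarz, the variance in (a) is at most $\int(\sum_m|W_m|)\sum_l|W_l|\,a_l^\top dF\,a_l$. The sum in (b) is at most $\int|W_l|\sum_m|W_m|\,\mathrm{tr}\,dF$. Both claims follow.

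For (c), let $D=\mathrm{diag}(U_{1t})$. The vector $(a^\top\Sigma_{ll}a)_l$ is $a^\top\mathbf Ca$ times the diagonal of $UD\mathbf R_aDU^\top$. Since $D^2\preceq2\mathbf I/n$, the ordered eigenvalues of this matrix are at most those in $2\mu(a)$. The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. Thus $\|(a^\top\Sigma_{ll}a)_l\|_{(k)}\le2\varepsilon\,a^\top\mathbf Ca$. Convolution with $\kappa$ multiplies the norm by at most $\sum_{u\in\mathbb Z}\kappa(u)<3$. □

The following comparison is standard; compare [KMR14].

**Lemma 2.** *Let $g,g'$ be independent standard Gaussian sequences. For $q\ge1$ and coefficients in a finite-dimensional normed space,*
$$\Big\|\sum_ib_i\xi_i\Big\|_{L^q}\lesssim\Big\|\sum_ib_ig_i\Big\|_{L^q},\qquad\Big\|\sum_{i,j}b_{ij}(\xi_i\xi_j-\delta_{ij})\Big\|_{L^q}\lesssim\Big\|\sum_{i,j}b_{ij}g_ig_j'\Big\|_{L^q}.$$

*Proof.* By approximation, the sums may be taken finite. We use the contraction principle [LT91, Lemma 4.6]: if $(\eta_i)$ and $(\zeta_i)$ are sequences of independent symmetric variables with $\mathbb P(|\eta_i|>u)\le c\,\mathbb P(|\zeta_i|>u)$ for all $u$, then $\|\sum b_i\eta_i\|_{L^q}\le c\|\sum b_i\zeta_i\|_{L^q}$.

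After symmetrization, this proves the first claim. It also bounds the diagonal part of the second sum by a multiple of $\|\sum b_{ii}g_ig_i'\|_{L^q}$, because $g_ig_i'$ has exponential tails from below. In the off-diagonal part, decoupling replaces $\xi_j$ by an independent copy at the cost of a factor $4$ [Ver18, Section 6.1]. Applying the first claim twice bounds this part by a multiple of $\|\sum_{i\ne j}b_{ij}g_ig_j'\|_{L^q}$.

Finally, the diagonal Gaussian sum is the average of the full sum over simultaneous sign changes of the pairs $(g_i,g_i')$. Its norm is therefore at most that of the full sum, and the off-diagonal sum has at most twice that norm. □

Replacing $\xi$ by $g$ preserves all covariances, so Lemma 1 still applies afterwards.

## S2 Proof of Theorem 1 and Corollary 1

The claim is trivial for $k\ge n$, where $\varepsilon=1$ and $\hat v_k=0$. By continuity, monotone convergence and scaling, assume that $\mathcal A$ is finite and $\mathrm{rad}^2+\mathrm{wid}^2/k=1$. Write
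$$|b|_C=\sqrt{b^\top\mathbf Cb},\qquad y(b)=(b^\top y_l)_l,\qquad\|z\|_\star=\|(z_l^2)_l\|_{(k)}^{1/2}.$$
The last expression is a norm, and $\|z\|_\star\le\|z\|_2$. We will split each $y(a)$ into a part that is small in $\ell_1$ and a part whose squared length is accurate.

**A deterministic bound** Suppose $y(a)=h+z$ with $\|h\|_1^2\le kB$ and $\|z\|_\star^2\le B$. We claim that
$$\big|\hat v_k(a)-\|z\|_2^2\big|\le5B.\tag{6}$$
Let $I_0$ index the $k$ largest $|h_l|$. Outside $I_0$ we have $|h_l|\le\|h\|_1/k$, so $\sum_{l\notin I_0}h_l^2\le B$. If $h\ne0$, the weights $k|h_l|/\|h\|_1$ on $I_0^c$ are admissible, so
$$\sum_{l\notin I_0}|h_lz_l|\le\|h\|_1^{1/2}\Big(\sum_{l\notin I_0}|h_l|z_l^2\Big)^{1/2}\le\frac{\|h\|_1\|z\|_\star}{\sqrt k}\le B.$$
For any $I\supset I_0$ with $|I|\le2k$ we also have $\sum_{l\in I}z_l^2\le2B$. Hence $\big|\sum_{l\notin I}y_l(a)^2-\|z\|_2^2\big|\le5B$.

Taking $I=I_0$ bounds $\hat v_k(a)$ from above. Taking the union of $I_0$ and a minimizing set in eq. (3) bounds it from below. This proves eq. (6).

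**Reduction to a sequence of directions** The majorizing measure theorem [Tal14, Chapter 2] provides sets $\mathcal A_s\subset\mathcal A$ with $|\mathcal A_s|\le2^{2^s}$, equal to $\mathcal A$ for large $s$, such that
$$\sup_{a\in\mathcal A}\sum_{s\ge0}2^{s/2}|a-\pi_sa|_C\lesssim\mathrm{wid}(\mathcal A).$$
Here $\pi_sa$ is a nearest point of $\mathcal A_s$.

Let $s_0$ be the least integer with $2^{s_0}\ge k$. Put $\delta_{s_0}(a)=\pi_{s_0}a$ and $\delta_s(a)=\pi_sa-\pi_{s-1}a$ for $s>s_0$. Then
$$a=\sum_{s\ge s_0}\delta_s(a),\qquad\sum_{s\ge s_0}2^{s/2}|\delta_s(a)|_C\lesssim\sqrt k.$$
Level $s$ has at most $2^{2^{s+1}}$ increments. Rescale the nonzero ones to length $\sqrt{k/2^s}$ and list them level by level as $b_1,b_2,\dots$. With $u_j=k+\log j$ we obtain
$$|b_j|_C^2\lesssim\frac k{u_j},\qquad\text{and every }a\in\mathcal A\text{ equals }\sum_jc_jb_j\text{ with }\sum_j|c_j|\lesssim1.\tag{7}$$

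**Splitting the frequencies** Let $\sigma_j=(b_j^\top F_lb_j)_l$, and let the deterministic set $J_j$ index its $k$ largest entries. Write $y(b_j)=h_j+z_j$, where $h_j$ is supported on $J_j$ and $z_j$ on its complement. By Lemma 1(c) and eq. (7),
$$m_j:=\|\sigma_j\|_{(k)}\lesssim\varepsilon k/u_j.$$
We show that $\|Z\|_{L^k}\lesssim\varepsilon$, where
$$Z:=\max_j\frac{\|h_j\|_1^2}k+\max_j\|z_j\|_\star^2+\max_{i\le j}\big|\langle z_i,z_j\rangle-\mathbb E\langle z_i,z_j\rangle\big|.$$
By Lemma 2, we may assume that the data are Gaussian and replace the last term by $\max_{i\le j}|\langle z_i,z_j'\rangle|$, where the prime denotes an independent copy.

A norm of a centered Gaussian vector exceeds its mean by more than $\sqrt{2uV}$ with probability at most $e^{-u}$. Here $V$ is the largest variance of a linear functional of dual norm one. Fix $\eta\ge1$ and take $u=3\eta u_j\ge k$. Lemma 1(a) and eq. (5) give three bounds, each failing with probability at most $2e^{-u}$.

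1. For $\|h_j\|_1$, the mean is at most $\sqrt{km_j}$ and $V\lesssim m_j$. Hence $\|h_j\|_1^2\lesssim um_j\lesssim\eta k\varepsilon$.

2. We have $\mathbb E\|z_j\|_\star^2\le\sqrt k\,(\mathbb E\sum_lz_{jl}^4)^{1/2}\le\sqrt3\,m_j$ and $V\le\|\mathrm{Cov}\,z_j\|\lesssim m_j/k$. Hence $\|z_j\|_\star^2\lesssim um_j/k\lesssim\eta\varepsilon$.

3. Given $z_i$, the variable $\langle z_i,z_j'\rangle$ is centered Gaussian with variance at most $c\sum_{l\notin J_j}\sigma_{jl}z_{il}^2$. The weights $k\sigma_{jl}/m_j$ on $J_j^c$ are admissible, so the variance is at most $c\,m_j\|z_i\|_\star^2/k$. Hence $|\langle z_i,z_j'\rangle|\lesssim\sqrt{\eta\varepsilon}\,\|z_i\|_\star$.

Over all $j$ and $i\le j$, the total failure probability is at most $\sum_j2(j+2)e^{-3\eta u_j}\lesssim e^{-3\eta k}$. Outside this event all three maxima are $O(\eta\varepsilon)$. Integrating over $\eta$ gives $\|Z\|_{L^k}\lesssim\varepsilon$.

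**Conclusion** Return to the original data. Since $\sum_l\Sigma_{ll}=\mathbf C$,
$$\big|\mathbb E\langle z_i,z_j\rangle-b_i^\top\mathbf Cb_j\big|\le\sum_{l\in J_i\cup J_j}\sqrt{\sigma_{il}\sigma_{jl}}\le2\sqrt{m_im_j}\lesssim\varepsilon.$$
For $a=\sum_jc_jb_j$ as in eq. (7), put $h=\sum_jc_jh_j$ and $z=\sum_jc_jz_j$. The triangle inequality and bilinearity give
$$\frac{\|h\|_1^2}k+\|z\|_\star^2+\big|\|z\|_2^2-a^\top\mathbf Ca\big|\lesssim Z+\varepsilon.$$
By eq. (6), $\sup_{\mathcal A}|\hat v_k(a)-a^\top\mathbf Ca|\lesssim Z+\varepsilon$. This proves the moment bound, and Markov's inequality gives the probability bound.

For Corollary 1(i), take $\mathcal A=\{a:|a|_C=1\}$, which has $\mathrm{wid}^2\le p$. For (ii), take the Euclidean sphere, which has $\mathrm{rad}^2=\|\mathbf C\|$ and $\mathrm{wid}^2\le\mathrm{tr}\,\mathbf C$. Since $\mathbf C$ is a candidate in the minimization, $\|\hat{\mathbf C}-\mathbf C\|$ is at most twice the supremum in Theorem 1. □

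## S3 Proof of Theorem 2

Scale so that $\|\mathbf C\|=1$, and hence $\mathrm{tr}\,\mathbf C=r\le k$. Put $\bar e_l=\mathbb Ee_l=\mathrm{tr}\,F_l$, and let $J$ index the $k$ largest $\bar e_l$. Lemma 1(c) and eq. (5) give
$$\sum_lw_lF_l\preceq c\,\varepsilon\,\mathbf C\ \text{ for admissible }w,\qquad\|\bar e\|_{(k)}\lesssim\varepsilon r,\qquad\sum_{l\notin J}\bar e_l^2\lesssim\frac{\varepsilon^2r^2}k\le\varepsilon^2r.\tag{8}$$

Define
$$Q=\|(\|y_l\|_2^2)_l\|_{(k)},\qquad\tau=\max_{l\notin\hat J}e_l,\qquad\Delta=\sup_{\|a\|_2=1}|\hat v_{2k}(a)-a^\top\mathbf Ca|.$$
We have $Q\le\sum_{l\in J}\|y_l\|_2^2+\sqrt k(\sum_{l\notin J}\|y_l\|_2^4)^{1/2}$ and $\mathbb E\|y_l\|_2^4\lesssim\bar e_l^2$. Also $\|e\|_{(k)}\le3Q$ and $\varepsilon_{2k}\le\sqrt2\,\varepsilon$. With eqs. (5), (8) and Theorem 1, this yields
$$\|Q\|_{L^2}\lesssim\varepsilon r,\qquad\tau\le3Q/k,\qquad\|\Delta\|_{L^2}\lesssim\varepsilon.\tag{9}$$

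**Mean squared error** Write $\hat{\mathbf C}^{\rm FT}_k-\mathbf C=A+B_+-B_-$, where
$$A=\sum_{l\notin J}y_ly_l^\top-\mathbf C,\qquad B_+=\sum_{l\in J\setminus\hat J}y_ly_l^\top,\qquad B_-=\sum_{l\in\hat J\setminus J}y_ly_l^\top.$$

For $A$, eq. (8) gives $\|\mathbb EA\|_F^2=\|\sum_{l\in J}\Sigma_{ll}\|_F^2\lesssim\varepsilon^2r$. By Lemma 2 and Lemma 1(b),
$$\mathbb E\|A-\mathbb EA\|_F^2\lesssim\sum_{l,m\notin J}(\mathrm{tr}\,\Sigma_{lm})^2\lesssim\sum_{l\notin J}\bar e_l^2\lesssim\varepsilon^2r.$$

For $B_+$, put $G_{lm}=y_l^\top y_m$, so that $\|B_+\|_F^2=\sum_{l,m\in J\setminus\hat J}G_{lm}^2$. For these indices $|G_{lm}|\le\tau$, and therefore
$$G_{lm}^2\le2\tau|\mathbb EG_{lm}|+(G_{lm}-\mathbb EG_{lm})^2.$$
Sum the right side over all $l,m\in J$. Lemma 2 gives $\mathrm{Var}\,G_{lm}\lesssim\mathrm{tr}(\Sigma_{ll}\Sigma_{mm})$. With Lemma 1(b),
$$\mathbb E\|B_+\|_F^2\lesssim\mathbb E[\tau]\sum_{l\in J}\bar e_l+\Big\|\sum_{l\in J}\Sigma_{ll}\Big\|_F^2\lesssim\varepsilon^2r.$$

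For $B_-$, the bound $|J\cup\hat J|\le2k$ gives $\sum_{l\notin J\cup\hat J}y_ly_l^\top\succeq\mathbf C-\Delta\mathbf I$. Thus $0\preceq B_-\preceq A+\Delta\mathbf I$. Since $\mathrm{tr}\,B_-\le Q$,
$$\|B_-\|_F^2\le\|B_-\|_F\|A\|_F+\Delta Q,\qquad\text{so}\qquad\|B_-\|_F^2\le\|A\|_F^2+2\Delta Q.$$
By eq. (9), the expectation is $O(\varepsilon^2r)$. This proves the first claim.

**Operator norm** We have $\hat{\mathbf C}^{\rm FT}_k\succeq\mathbf C-\Delta\mathbf I$, so only an upper bound is needed. Let $L=\log(3np)$.

Each $e_l$ is a quadratic form $\xi^\top M\xi$ with $M\succeq0$, $\mathrm{tr}\,M=\bar e_l$ and $\|M\|\le\sum_m\kappa(l-m)\|\Sigma_{mm}\|\lesssim\varepsilon$. The Hanson–Wright inequality [Ver18, Theorem 6.2.1] bounds its deviation by $c(\|M\|_F\sqrt u+\|M\|u)$ with probability at least $1-2e^{-u}$. So, with probability at least $0.99$, $\bar e_l\le2e_l+c\varepsilon L$ for all $l$.

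By eq. (9), $\tau\lesssim\varepsilon$ with probability at least $0.99$. On these two events, the complement of $\hat J$ lies in the deterministic set $I=\{l:\bar e_l\le c\varepsilon L\}$. Hence
$$\hat{\mathbf C}^{\rm FT}_k-\mathbf C\preceq\sum_{l\in I}(y_ly_l^\top-\Sigma_{ll}).$$

Let $\tilde y_l,\tilde y_l'\sim N(0,F_l)$ all be independent. By Lemma 1(a), a constant multiple of $(\tilde y_l)_l$ has the law of the Gaussian version of $(y_l)_l$ plus independent centered noise. Lemma 2 and two applications of Jensen's inequality therefore bound the expected norm of the right side by $c\,\mathbb E\|\sum_{l\in I}\tilde y_l\tilde y_l'^\top\|$.

For independent centered $p\times p$ matrices $X_l$, [Tro16] gives
$$\mathbb E\Big\|\sum_lX_l\Big\|\lesssim\sqrt{LV}+L\big(\mathbb E\max_l\|X_l\|^2\big)^{1/2},\qquad V=\Big\|\sum_l\mathbb EX_lX_l^\top\Big\|\vee\Big\|\sum_l\mathbb EX_l^\top X_l\Big\|.$$
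Here $V=\|\sum_{l\in I}\bar e_lF_l\|$. By eq. (8), the weights $\bar e_l/(c'\varepsilon L)$ on $I$ are admissible for a large constant $c'$, so $V\lesssim\varepsilon^2L$.

Gaussian concentration and $\|F_l\|\lesssim\varepsilon$ give $\mathbb E\max_{l\in I}\|\tilde y_l\|_2^2\lesssim\varepsilon L$. The expected norm is thus $O(\varepsilon L^2)$. Markov's inequality, applied to this norm and to $\Delta$, finishes the proof. □

## S4 Proof of Theorem 3

Let $\chi(\omega)=(e^{it\omega})_{t=1}^n$ and $T(\varphi)=\int\chi\chi^*\varphi\,d\omega$. Let $\mathbf R=\int\chi\chi^*d\nu$ be the autocorrelation matrix of $\nu$.

**The class** Since $\int f=1$, we have $\mathbf I\preceq\mathbf C\preceq2\mathbf I$ and $\mathbf R_a\preceq2T(f)$ throughout $\mathcal P(\nu)$. The matrix $T(f)$ is an average of conjugates of $\mathbf R$ by diagonal unitaries. Applying $\|\cdot\|_{(k)}$ to singular values defines a unitarily invariant norm. Hence $\|\mu(a)\|_{(k)}\le2\varepsilon$, which is the first claim.

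**A least favourable perturbation** The de la Vallée Poussin kernel is twice the Fejér kernel of order $2n$ minus that of order $n$. It reproduces trigonometric polynomials of degree less than $n$, and its modulus is at most $cP$. Every nonnegative such polynomial $\varphi$ therefore satisfies
$$\varphi\lesssim\varphi*P.\tag{10}$$

Let $B$ be the real symmetric matrix with the eigenvectors of $\mathbf R$ whose eigenvalues are the maximizing weights in eq. (2). Put $\theta=\chi^*B\chi/n$. This is an even trigonometric polynomial of degree less than $n$, and $\theta^2\le\chi^*B^2\chi/n$. Thus
$$0\le\theta\le1,\qquad\int\theta\,d\nu=\varepsilon,\qquad\int\theta^2d\omega\le\frac{2\pi k}n.\tag{11}$$
By eq. (10), $\varepsilon':=\int\theta f\,d\omega=\int\theta*P\,d\nu\gtrsim\varepsilon$.

**Bound on the divergence** Let $q=T(f)^{-1/2}\chi$. Its components are orthonormal in $L^2(f\,d\omega)$. We first show that $f\|q\|_2^2\lesssim n$, a Christoffel function estimate of the kind studied in [MT00].

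The inequality $P(\omega-\phi)P(\omega-\omega')\lesssim nP(\omega'-\phi)$ gives $f(\omega)P(\omega-\omega')\lesssim nf(\omega')$. For a unit vector $\zeta\in\mathbb C^n$, eq. (10) then yields
$$f(\omega)|\zeta^*q(\omega)|^2\lesssim n\int|\zeta^*q|^2f\,d\omega'=n.$$
Choosing $\zeta$ parallel to $q(\omega)$ proves the estimate.

Now let $M=T(f)^{-1/2}T(\theta f)T(f)^{-1/2}=\int qq^*\theta f\,d\omega$. Then $0\preceq M\preceq\mathbf I$. Bessel's inequality and eq. (11) give
$$\|M\|_F^2\le\int\theta^2f\|q\|_2^2\,d\omega\lesssim k.$$

For a real matrix $0\preceq D\preceq\mathbf I$ and a small constant $\delta\in(0,1]$, let $\mathbb P_D$ be the law of $n$ observations of the Gaussian series with spectral density $f(\mathbf I+\delta\theta D)$. This series belongs to $\mathcal P(\nu)$ and has
$$\mathbf C_D=\mathbf I+\delta\varepsilon'D.$$
After whitening by $T(f)^{-1/2}$, the data have covariance $\mathbf I+\delta M\otimes D$, which lies between $\mathbf I$ and $2\mathbf I$. The Gaussian formula for the Kullback–Leibler divergence gives
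$$\mathrm{KL}(\mathbb P_D,\mathbb P_{D'})\lesssim\delta^2k\,\|D-D'\|_F^2.\tag{12}$$

**Testing** We use Birgé's lemma [Mas07, Corollary 2.18]: if $m\ge2$ laws have pairwise divergences at most $\frac12\log m$, then every test between them errs with probability at least $1/7$ under one of them. The same then holds for the event that an estimator errs by at least half the minimal separation.

For (i), let $k=p$. There are $m\ge2$ orthogonal projections with $\log m\gtrsim p^2$ and pairwise $\|D-D'\|_F^2\asymp p$. This follows from the entropy of the Grassmannian [Sza82], and for $p=1$ we take $0$ and $1$. For small $\delta$, eq. (12) verifies the condition of the lemma. The covariances are separated by $c\,\varepsilon\sqrt p$ in Frobenius norm.

For (ii), take $D=aa^\top$ for the $m$ given vectors. The divergences are $O(\delta^2\log m)$. Two hypotheses differ by at least $\frac34\delta\varepsilon'$ in one of the directions of $\mathcal A$.

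For (iii), take $D\in\{0,aa^\top\}$, with $\delta$ so small that the divergence is at most $k/4$. For two laws, the larger error probability of any test is at least $\frac14e^{-\mathrm{KL}}$ [Tsy09, Theorem 2.2]. This is at least $e^{-k}$ for $k\ge2$. □

## S5 Proof of Theorem 4

In law, $\mathbf S=\sum_j\mu_j\mathbf C^{1/2}g_jg_j^\top\mathbf C^{1/2}$ with independent $g_j\sim N(0,\mathbf I)$. Split $g_j=(g_j',g_j'')$ into halves. The off-diagonal block of $\mathbf S$ is $\mathbf S_{12}=\sqrt2\sum_j\mu_jg_j'g_j''^\top$.

(i) If $\hat{\mathbf C}$ commutes with $\mathbf S$, then
$$\|\mathbf S_{12}\|=\|\mathbf{SC}-\mathbf{CS}\|\le2\|\mathbf S\|\,\|\hat{\mathbf C}-\mathbf C\|.$$
Let $v=g_1''/\|g_1''\|_2$, where $\mu_1=\mu_{\max}$. Given all $g_j''$, the vector $\mathbf S_{12}v$ is isotropic Gaussian with coordinate variance at least $2\mu_{\max}^2\|g_1''\|_2^2$. So $\|\mathbf S_{12}\|\gtrsim p\mu_{\max}$ with probability at least $0.95$.

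By Chevet's inequality, the matrix with columns $\sqrt{\mu_j}\,g_j$ has expected norm at most $1+\sqrt{p\mu_{\max}}$. So $\|\mathbf S\|\lesssim1+p\mu_{\max}$ with probability at least $0.95$. The claim follows.

(ii) Let $\mathbf S_0$ and $\mathbf C_0$ be the traceless parts. Then $\|\mathbf C_0\|_F^2=p/4$ and
$$V:=\mathbb E\|\mathbf S_0-\mathbf C_0\|_F^2\ge2\,\mathbb E\|\mathbf S_{12}\|_F^2=p^2\|\mu\|_2^2.$$
The mean squared error is at least $(1-\lambda)^2V+\lambda^2p/4\ge\frac12\min(V,p/4)$. □

## S6 Calculations for Section 3

**Spectral densities** If $\nu$ has density $\varphi$, then eq. (11) gives, for every measurable set $E$,
$$\varepsilon_k\le\int_E\varphi+\sqrt{\frac{2\pi k}n}\Big(\int_{E^c}\varphi^2\Big)^{1/2}.\tag{13}$$
Taking $E=\{\varphi>M\}$ with $M$ large proves the claim on uniform integrability.

**Long memory** The upper bounds follow from eq. (13) with $E=\{|\omega|\le k/n\}$. For the lower bounds, consider the diagonal of $\mathbf R/n$ in the discrete Fourier basis. The Fejér kernel is of order $n$ within distance $1/n$ of its center, so the $l$-th diagonal entry is at least $c\,n^{-\alpha}l^{\alpha-1}$. This diagonal is a convex combination of permutations of $\mu$. Hence $\mu_{\max}\gtrsim n^{-\alpha}$, and eq. (5) gives the matching bound
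$$\varepsilon_k\gtrsim n^{-\alpha}\Big(k^\alpha+\sqrt k\,\Big(\sum_{k<l\le n}l^{2\alpha-2}\Big)^{1/2}\Big).$$

**AR(1)** Summing the squared autocorrelations gives $N_1:=n_{\rm eff}(1)\asymp1+n(1-\psi)$. The inequality $\|\mu\|_2^2\le\mu_{\max}$ and the row sums of $\mathbf R$ give $1/N_1\le\mu_{\max}\lesssim1/N_1$. The weights $\min(1,\sqrt{k/N_1})\,\mu/\mu_{\max}$ are then admissible. With the general upper bound on $\|\mu\|_{(k)}$, this gives $\varepsilon_k\asymp\min(1,\sqrt{k/N_1})$.

**Oscillation** Here $\mathbf R/n$ is $(1-\beta)\mathbf I/n$ plus a positive semidefinite matrix of rank at most two and trace $\beta$. Hence $\mu_{\max}\ge\beta/2$ and $\varepsilon_k\asymp\beta+\sqrt{k/n}$.
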